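\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}
\newcommand{\I}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\textbf{\textsc{Competitive Learning with Many Quantizers:\\ Hydrodynamic Limit and an Exact Law for the Point Density}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantization-based estimators of conditional quantiles use a grid of $N$ points computed by $n$ iterations of the CLVQ algorithm (online $k$-means). The convergence theory of this algorithm keeps $N$ fixed, whereas estimation requires $N\to\infty$. For a scalar covariate with a positive $C^1$ density $f$ on an interval, we identify the limiting distribution of the grid when $N$ and $n$ diverge at arbitrary relative speeds. The initial grid is arbitrary, and the steps $\delta_t$ may tend to any limit $\delta\in[0,1]$. On the scale $\sum_{t\le n}\delta_t\asymp N^3$, and uniformly in time, the grid follows an ultrafast diffusion equation. Its equilibrium point density is proportional to
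$$f^{(2-\delta)/(6-2\delta)}.$$
The exponent $1/3$ of optimal quantization is thus obtained only for vanishing steps, and approaching it from another profile takes at least of order $N^3$ iterations. In every dimension, we also show that with the usual steps and the values of $N$ relevant to estimation, the grid keeps the point density $f$ of the sample. In the scalar case we derive the exact asymptotic error of the resulting quantized conditional quantiles.
\end{abstract}

\section{Introduction}

Any nonparametric estimator of the conditional quantiles of a response $Y$ given a covariate $X$ must decide which observations are close to a given point. \citet{CPS} proposed to leave this decision to optimal quantization: $X$ is projected on the $N$-point grid that approximates it best, and a sample quantile of $Y$ is computed in each cell. The cells then adapt to the design. Indeed, if $X$ has density $f$ on $\R^d$, the points of an optimal quadratic grid are asymptotically distributed with density proportional to $f^{d/(d+2)}$.

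Optimal grids are unknown, and the estimator uses instead the output of $n$ iterations of the \emph{Competitive Learning Vector Quantization} (CLVQ) algorithm, where $n$ is the sample size. \citet{CPS} prove consistency for fixed $N$, assuming that this output converges to an optimal grid. They warn that $n$ must be large enough relative to $N$, and they identify the absence of a large-$N$ theory for the algorithm as the obstacle to joint asymptotics. This raises two questions. Which grid does the algorithm produce when both $N$ and $n$ are large? How large must $n$ be for this grid to resemble an optimal one?

We answer both questions for a scalar covariate. The empirical distribution of the grid has a deterministic evolution, given by a nonlinear diffusion equation whose time variable is the sum of the steps divided by $N^3$. We do not assume that the steps vanish. With a constant step $\delta$, the spacings of the grid keep fluctuating by amounts comparable to their size, and we have no formula for their joint law. The limiting point density can nevertheless be computed exactly: it is proportional to $f^{(2-\delta)/(6-2\delta)}$. The noise of the algorithm therefore changes the macroscopic distribution of the quantizers. For $\delta=1$, where the nearest quantizer jumps to the new observation, the exponent is $1/4$.

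The closest earlier work is \citet{CGI}, which deals with the deterministic gradient flow of the scalar quantization error. It derives our equation in the case $\delta=0$, and compares the two evolutions uniformly in time when $f$ is close to a constant and the initial grid discretizes a smooth profile. That equation is studied further in \citet{IPS}. In the neural network literature, exponents of this kind are called magnification exponents, and are obtained by formal expansions for vanishing steps; see \citet{RS} and \citet{Ritter}. To our knowledge, neither a hydrodynamic limit for the stochastic algorithm nor the dependence of the exponent on the step has been obtained before. Our proof borrows the time-averaged local laws of \citet{GPV}, the use of a quadratic distance and of a coupling from \citet{FS}, and the uniqueness argument of \citet{Benilan}.

The paper is organized as follows. Section~\ref{s:back} recalls the algorithm and the known results. Section~\ref{s:main} states the limit theorem and the law of the point density. Section~\ref{s:stat} draws the consequences for quantized conditional quantiles, including a result valid in every dimension. Section~\ref{s:final} comments on what remains open. All proofs are in the Appendix.

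\section{Optimal quantization and the CLVQ algorithm}\label{s:back}

\subsection{Optimal grids}

Let $X$ have a compactly supported density $f$ on $\R^d$. The squared quantization error of a grid $x=(x_1,\dots,x_N)$ is $D(x)=D_1(x)$, where, for a continuous weight $\psi$,
$$D_\psi(x)=\int\min_{i}|\xi-x_i|^2\,\psi(\xi)f(\xi)\,d\xi .$$
A sequence of $N$-grids has \emph{point density} $\lambda$ if its empirical distribution converges weakly to $\lambda(\xi)d\xi$ (in probability, for random grids). It is \emph{asymptotically optimal} if $D(x)/\min D\to1$. We will use the following classical result; see \citet[Theorems 6.2 and 7.5]{GL}.

\begin{theorem}[Zador, Bucklew]\label{t:zador}
$N^{2/d}\min D$ has a positive finite limit, which is $\frac1{12}(\int f^{1/3})^3$ for $d=1$. Every asymptotically optimal sequence has point density $f^{d/(d+2)}/\int f^{d/(d+2)}$.
\end{theorem}

\subsection{The algorithm}

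Let $\xi^1,\xi^2,\dots$ be independent with density $f$. Let $X^0$ be a grid of $N$ distinct points in the support, independent of the $\xi^t$'s; it may, for instance, consist of $N$ observations that were set aside. Given deterministic steps $\delta_t\in(0,1]$, the grid $X^t$ is obtained from $X^{t-1}$ by moving only the point $X_i^{t-1}$ nearest to $\xi^t$:
$$X_i^t=X_i^{t-1}+\delta_t(\xi^t-X_i^{t-1}).$$
Almost surely the points stay distinct and, for $d=1$, keep their order. We put $T_n=\sum_{t\le n}\delta_t$.

For fixed $N$ and decreasing steps, convergence to critical points of $D$ is studied in \citet{Pages} and \citet{SMD}. For fixed $N$ and a constant step, $(X^t)$ is a Markov chain, whose invariant laws are studied in \citet{BP}.

\section{The CLVQ algorithm with many quantizers}\label{s:main}

In this section the steps $\delta_t=\delta_t^N$ may depend on $N$. We make two assumptions.
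\medskip

{\sc Assumption (A)} $d=1$, the support of $X$ is $[0,1]$, and $f$ is positive and continuously differentiable on $[0,1]$.
\medskip

{\sc Assumption (B)} $\sum_t\delta_t^N=\infty$ for every $N$, and there is $\delta\in[0,1]$ such that $\delta_t^N\to\delta$ as $\min(t,N)\to\infty$.
\medskip

Assumption (B) covers constant steps, and all sequences that tend to zero and are not summable. No relation between the size of the steps and $N$ is required.

\subsection{The limiting evolution}

Put
$$\beta=\frac{2-\delta}{6-2\delta},\qquad \rho=f^{2\beta},\qquad w=f^{2\beta-1}=f^{-1/(3-\delta)},\qquad \|M\|^2=\int_0^1M^2w .$$
Let $\cM$ be the set of distribution functions of probability measures on $[0,1]$. It is a compact convex subset of $L^2(w)$, on which norm convergence is weak convergence of measures. For $\kappa>0$, define
$$\cE(M)=\frac\kappa8\int_0^1\frac{\rho}{M'}\qquad(M\in\cM),$$
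where $M'$ is the almost everywhere derivative, and set $\cE=\infty$ outside $\cM$. This functional is convex and lower semicontinuous. From any $M_0\in\cM$, it generates a unique gradient flow $(M_s)_{s\ge0}$ in $L^2(w)$. With $\lambda_s=M_s'$, this flow satisfies, for almost every $s$,
\begin{equation}\label{e:pde}
\partial_sM_s=-\frac\kappa8\,f^{1-2\beta}\,\partial_x\Big(\frac{f^{2\beta}}{\lambda_s^2}\Big);
\end{equation}
see Lemma~\ref{l:flow}. For $\delta=0$, $\kappa=1$ and smooth solutions, (\ref{e:pde}) becomes $\partial_s\lambda=-\frac1{12}\partial_x(\lambda\,\partial_x(f/\lambda^3))$. Up to the unit of time, this is the equation of \citet{CGI}.

Let $n(s)=\max\{n:T_n\le sN^3\}$, and let $M^N_s$ be the empirical distribution function of the grid $X^{n(s)}$. Our main result is the following.

\begin{theorem}\label{t:main}
Let Assumptions (A)--(B) hold, and suppose that $M_0^N$ converges in probability to a deterministic $M_0\in\cM$. There is a constant $\kappa=\kappa(\delta)\in[1,3/(3-\delta)]$, depending only on $\delta$, such that, as $N\to\infty$, (i)
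$$\sup_{s\ge0}\ \E\|M_s^N-M_s\|^2\to0;$$
(ii) for every continuous $\psi$ and all $0\le s<s'<\infty$,
$$\int_s^{s'}N^2\,\E D_\psi(X^{n(r)})\,dr\to\frac{\kappa}{4(3-\delta)}\int_s^{s'}\!\int_0^1\frac{\psi f}{\lambda_r^2}\,dx\,dr .$$
\end{theorem}

The initial grid need not be regular at the scale of its spacings, and $M_0$ may have atoms or flat parts. Since (i) is uniform in time, it describes the grid after any number $n=n_N$ of iterations.

The exponent comes from a cancellation. The observations that fall in a short spacing of length $g$ change $\sum_iU(x_i)$, on average, by
$$-\frac{\delta g^3}{24}\big((3-\delta)fU''+f'U'\big)+o(g^3).$$
The leading term vanishes for $U'=w$, whatever the spacings are. This selects the norm $\|\cdot\|$, and in this norm the unknown law of the spacings enters only through the constant $\kappa$.

\subsection{Point density and number of iterations}

Write $\lambda^{(\delta)}=f^\beta/\int f^\beta$, so that $\lambda^{(0)}$ is the optimal point density. Below, $n=n_N$ and $N\to\infty$.

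\begin{theorem}\label{t:law}
Let Assumption (A) hold, and let the initial grids be arbitrary.

(i) Under Assumption (B), if $T_n/N^3\to\infty$, then $X^n$ has point density $\lambda^{(\delta)}$.

(ii) If $\delta_t\equiv\delta\in(0,1]$ and $n/N^3\to\infty$, then
$$\frac{N^2}{n}\sum_{t<n}\E D(X^t)\to\frac{\kappa(\delta)}{4(3-\delta)}\Big(\int f^\beta\Big)^2\int f^{1-2\beta}.$$

(iii) For any steps in $(0,1]$ and all $n,N\ge1$, one has $\E\big[N^{-1}\sum_i|X_i^n-X_i^0|^2\big]\le Cn^{1/3}/N$, where $C$ depends only on $f$.
\end{theorem}

Parts (i) and (ii) apply in particular to grids drawn from an invariant law of the constant-step chain. Such grids have the point density of optimal $L_p$ quantization with $p=(4-\delta)/(2-\delta)$, although the algorithm is a stochastic gradient for $p=2$.

Parts (i) and (iii) show that $N^3$ is the threshold for the number of iterations. With $n=o(N^3)$, no choice of steps alters the initial point density. With $n/N^3\to\infty$, the optimal density is reached from every initial grid, for instance with $\delta_t\equiv(N^3/n)^{1/2}$.

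\section{Consequences for quantized conditional quantiles}\label{s:stat}

We now use the step conditions of \citet{CPS} and a random initial grid.
\medskip

{\sc Assumption (C)} The steps do not depend on $N$, $\sum_t\delta_t=\infty$ and $\sum_t\delta_t^2<\infty$. The points of $X^0$ are independent with density $f$.

\subsection{Arbitrary dimension}

\begin{theorem}\label{t:frozen}
Let $f$ be bounded away from zero on its support, a convex body of $\R^d$. Under Assumption (C), if $T_n=o(N^{1+2/d})$, then $X^n$ has point density $f$. Unless $X$ is uniform, there is then $c>0$ such that $P[D(X^n)\ge(1+c)\min D]\to1$.
\end{theorem}

Square summability implies $T_n=o(\sqrt n)$, so the theorem applies whenever $n=O(N^{2+4/d})$. The usual bias--variance trade-offs for one and two derivatives give $n\asymp N^{1+2/d}$ and $n\asymp N^{1+4/d}$. In both cases, the quantizers used by the estimator are distributed like the sample, and not like an optimal grid.

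\subsection{Exact errors in dimension one}

Let $Y=m_1(X)+m_2(X)Z$, where $m_1$ and $m_2>0$ are $C^1$ on $[0,1]$, and $Z$ is independent of $X$ with a positive continuous density. Fix $\alpha\in(0,1)$. Let $q_\alpha(x)$ be the $\alpha$-quantile of $Y$ given $X=x$. Let $\widetilde q_\alpha^{N,n}(x)$ be the $\alpha$-quantile of $Y$ given that $X$ lies in the same Voronoi cell as $x$, the grid $X^n$ being held fixed.

\begin{theorem}\label{t:exact}
Let Assumptions (A) and (C) hold. Put $\lambda=f$ if $T_n/N\to\infty$ and $T_n/N^3\to0$, and put $\lambda=\lambda^{(0)}$ if $T_n/N^3\to\infty$. In both cases, in probability,
$$N^2D(X^n)\to\frac1{12}\int\frac f{\lambda^2}
\qquad\text{and}\qquad
N^2\int(\widetilde q_\alpha^{N,n}-q_\alpha)^2f\to\frac1{12}\int\frac{(q_\alpha')^2f}{\lambda^2}.$$
\end{theorem}

The algorithm therefore first produces cells of asymptotically equal probability. It becomes asymptotically optimal in the second regime, which under Assumption (C) requires $n/N^6\to\infty$. The difference can be large. For $f(x)\propto e^{bx}$, the ratio of the two limiting quantization errors is $(1+\frac43\sinh^2(b/6))^3$, or about $23$ for $b=6$.

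\section{Final comments}\label{s:final}

We have described the scalar CLVQ grid for all joint behaviors of $N$ and $n$, and found how its point density depends on the step. Three questions remain open. First, we have no closed form for $\kappa(\delta)$ when $\delta>0$. This constant affects the unit of time and the level of the error, but not the equilibrium density. Second, densities that vanish, blow up or have unbounded support are not covered. Third, for $d\ge2$ we prove only Theorem~\ref{t:frozen}. A formal computation, which assumes that the grid is locally isotropic and in equilibrium, suggests the exponent $d(2-\delta)/(2d+4-2\delta)$ for a constant step. This last formula is a conjecture.

\appendix

\section{Proofs of Section~\ref{s:main}}

For an ordered grid $x$, put $x_0=0$, $x_{N+1}=1$ and
$$g_i=x_{i+1}-x_i,\qquad G_i=Ng_i\quad(0\le i\le N),\qquad g^*=\max_ig_i,\qquad \Gamma(x)=\sum_{i=0}^Ng_i^3 .$$
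In one-step formulas, $x=X^{t-1}$, $\Delta U=U(X^t)-U(X^{t-1})$, and $\E_t$ is the conditional expectation given the history up to $t-1$. Under an integral in $dr$, $x=X^{n(r)}$, so that step $t$ occupies a time $\delta_t/N^3$. A single step contributes at most $1/N$ to $\int N^2\Gamma\,dr$, so incomplete steps at the ends of a time interval are negligible. Constants $c,C>0$ do not depend on $N$, $t$ or the grid, and $\omega$ denotes a bounded modulus of continuity.

Let $U(x)=\sum_iU_i(x_i)$ and $A_i=U_i'$. Integrating over the distance $v$ from $\xi^t$ to its nearest quantizer gives
\begin{align}
\E_t\Delta U={}&-\sum_{i=1}^{N-1}\int_0^{g_i/2}\!\!\int_0^{\delta_tv}\big[f(x_{i+1}-v)A_{i+1}(x_{i+1}-u)-f(x_i+v)A_i(x_i+u)\big]\,du\,dv\notag\\
&-\int_0^{g_0}\!\!\int_0^{\delta_tv}f(x_1-v)A_1(x_1-u)\,du\,dv\notag\\
&+\int_0^{g_N}\!\!\int_0^{\delta_tv}f(x_N+v)A_N(x_N+u)\,du\,dv .\label{e:step}
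\end{align}
Over $\{0<v<g/2,\ 0<u<\delta_tv\}$, we have
\begin{equation}\label{e:int}
\iint1=\frac{\delta_tg^2}8,\qquad\iint(g-2v)=\frac{\delta_tg^3}{24},\qquad\iint(g-2u)=\frac{\delta_t(3-\delta_t)g^3}{24}.
\end{equation}

The proof of Theorem~\ref{t:main} uses five lemmas. The first two control the spacings. Fix $K>\max|f'|/\min f$ and let $\Phi(y)=\cosh(Ky)-1$. For $0=z_0\le z_1\le\dots\le z_{N+1}=1$, put $V_z(x)=\sum_i\Phi(x_i-z_i)$.

\begin{lemma}\label{l:energy}
For any steps in $(0,1]$,
\begin{equation}\label{e:V}
\E_t\Delta V_z\le\delta_t\big(-c\,\Gamma(x)+C\,\Gamma(z)\big),\qquad \E_t(\Delta V_z)^2\le C\delta_t\Gamma(x).
\end{equation}
Moreover, if $0<s'-s\le1$, then
\begin{equation}\label{e:energy}
\E\int_s^{s'}N^2\Gamma\,dr\le C\big((s'-s)^{1/3}+N^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Use (\ref{e:step}) with $A_i=\Phi'(\cdot-z_i)$. Replacing $z_{i+1}$ by $z_i$ changes the bracket by at most $C(z_{i+1}-z_i)$. The bracket is then an increment of $(y,y')\mapsto f(y)\Phi'(y'-z_i)$ along a segment on which $y$ increases by $g_i-2v$ and $y'$ by $g_i-2u\ge g_i-2v\ge0$. Since $(\min f)\Phi''-(\max|f'|)|\Phi'|\ge c$, the original bracket is at least $c(g_i-2u)-C(z_{i+1}-z_i)$. At the left end, $A_1(x_1-u)\ge c(g_0-u)-Cz_1$, and the right end is symmetric. Hence
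$$\E_t\Delta V_z\le\delta_t\sum_{i=0}^N\big(-cg_i^3+Cg_i^2(z_{i+1}-z_i)\big),$$
and Young's inequality gives the first bound in (\ref{e:V}). The second holds because spacing $i$ is hit with probability at most $Cg_i$, in which case $|\Delta V_z|\le C\delta_tg_i$.

For $1\le L\le N$, split the $N+1$ spacings into consecutive blocks of between $L$ and $2L$ spacings. The \emph{$L$-interpolant} $z$ of $x$ is obtained by equalizing the spacings within each block. As the lengths of the blocks add up to one,
\begin{equation}\label{e:interp}
V_z(x)\le CL,\qquad\Gamma(z)\le L^{-2}.
\end{equation}
Take for $z$ the $L$-interpolant of $X^{n(s)}$ and sum (\ref{e:V}) over $t$. The left side of (\ref{e:energy}) is at most $C(L/N+(s'-s)N^2/L^2)$. Choose $L=\lceil N(s'-s)^{1/3}\rceil$.
\end{proof}

\begin{lemma}\label{l:gaps}
For all $\eps,S>0$ and $N\ge2$, $\ \E\int_0^SN^2\Gamma\,\I_{[g^*>\eps]}\,dr\le C_{\eps,S}/\log N$.
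\end{lemma}

\begin{proof}
Constants may here depend on $\eps$ and $S$. For $1\le L\le N$, let
$$W_L(x)=\min_z\{V_z(x)+L^3\Gamma(z)\}.$$
By (\ref{e:interp}) and the choice $z=x$, we have $W_L\le\min(CL,L^3\Gamma)$.

We claim that $W_L\ge c_0L$ whenever some $g_i$ exceeds $\eps$. Extend $z$ by $0$ on the left and $1$ on the right. If $z_{i+1+L}-z_{i-L}\ge\eps/2$, then $\Gamma(z)\ge(\eps/2)^3/(2L+1)^2$. Otherwise $z_{i-L}>x_i+\eps/4$ or $z_{i+1+L}<x_{i+1}-\eps/4$. By monotonicity, at least $L$ indices $j\in\{1,\dots,N\}$ then satisfy $|x_j-z_j|>\eps/4$. This proves the claim.

Let $\Theta$ be smooth and nondecreasing, with $\Theta=0$ on $(-\infty,c_0/2]$ and $\Theta'=1$ on $[c_0,\infty)$. Put $U_L=L\,\Theta(W_L/L)\in[0,CL]$. Let $z$ be a minimizer for $x$; then $\Gamma(z)\le CL^{-2}$ and $\Delta W_L\le\Delta V_z$. Taylor's formula and (\ref{e:V}) give
\begin{align*}
\E_t\Delta U_L&\le\delta_t\big\{\Theta'(W_L/L)(-c\Gamma+CL^{-2})+C\Gamma/L\big\}\\
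&\le\delta_t\big\{-c\Gamma\,\I_{[g^*>\eps]}+CL^{-2}\,\I_{[\Gamma\ge c_0L^{-2}/2]}+C\Gamma/L\big\},
\end{align*}
where $\Gamma=\Gamma(x)$. Sum over the powers of two $L\le N$. The last two terms add up to at most $C\Gamma$, and $0\le\sum_LU_L\le CN$. Summing also over $t$ and dividing by $N$, we get
$$c\log N\ \E\int_0^SN^2\Gamma\,\I_{[g^*>\eps]}\,dr\le C+C\,\E\int_0^SN^2\Gamma\,dr .$$
The right side is bounded by (\ref{e:energy}).
\end{proof}

Call $\phi\in\cM$ a \emph{test profile} if it is $C^1$ on $[0,1]$, with $\phi(0)=0$, $\phi(1)=1$ and $\phi'>0$. Let $H(x)=\frac12\|M^x-\phi\|^2$, where $M^x$ is the empirical distribution function of $x$. The next lemma contains the cancellation that determines $\beta$.

\begin{lemma}\label{l:drift}
For a test profile $\phi$,
$$\E_t\Delta H=\frac{\delta_t}{N^3}\Big\{\frac1{8N}\sum_{i=1}^{N-1}\rho(x_i)\Big(G_i^2-\big(1-\tfrac\delta3\big)\phi'(x_i)G_i^3\Big)+B_t+R_t\Big\},$$
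where, with constants depending on $\phi$,
$$|B_t|\le C(1+N^2\Gamma),\quad B_t\le\frac{C-c(G_0^3+G_N^3)}N,\quad |R_t|\le CN^2\Gamma\Big(\omega(g^*)+|\delta_t-\delta|+\frac1N\Big).$$
\end{lemma}

\begin{proof}
Moving $x_i$ to the right changes $M^x$ from $i/N$ to $(i-1)/N$ on the interval covered. So (\ref{e:step}) applies with $NA_i=(\phi-(i-\frac12)/N)w$. For $1\le i<N$, put $A=(\phi-i/N)w$, so that $NA_i=A+w/(2N)$ and $NA_{i+1}=A-w/(2N)$. The bracket in (\ref{e:step}), multiplied by $N$, equals
$$-\frac{fw}N+f'A\,(g_i-2v)+fA'\,(g_i-2u)+O\Big(g_i\omega(g_i)+\frac{g_i}N\Big),$$
all functions being evaluated at $x_i$. By (\ref{e:int}), spacing $i$ contributes
$$\frac{\delta_t}N\Big\{\frac{fw\,g_i^2}{8N}-\frac{g_i^3}{24}\big(f'A+(3-\delta_t)fA'\big)+O\Big(g_i^3\omega(g_i)+\frac{g_i^3}N\Big)\Big\}.$$
Now $fw=\rho$ and $f'w+(3-\delta)fw'=0$, whence $f'A+(3-\delta)fA'=(3-\delta)\rho\phi'$. This yields the main term and $R_t$.

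The two ends make up $B_t$. At the left end,
$$c(g_0-u)-C/N\le NA_1(x_1-u)\le Cg_0 .$$
Its contribution to $B_t$ thus lies between $-CG_0^3/N$ and $(CG_0^2-cG_0^3)/N$. The right end is symmetric, and Young's inequality concludes.
\end{proof}

We next study the local equilibria of the rescaled spacings for $\delta\in(0,1]$. For $\eta\in[0,\infty)^{\Z}$, with $e_j$ the $j$th unit vector, let
$$\cL F(\eta)=\sum_j\sum_\pm\int_0^{\eta_j/2}\big[F(\eta-\delta ve_j+\delta ve_{j\pm1})-F(\eta)\big]\,dv .$$
A function is \emph{local} if it depends on finitely many coordinates. Let $\cS$ be the set of shift-invariant probability measures $\nu$ with $\nu(\eta_0^3)<\infty$ and $\nu(\cL F)=0$ for all bounded Lipschitz local $F$. Under such a measure, the mean spacing $a=\lim_LL^{-1}\sum_{j=1}^L\eta_j$ exists almost surely and in $L^3$.

\begin{lemma}\label{l:local}
There is $\kappa=\kappa(\delta)\in[1,3/(3-\delta)]$ such that every $\nu\in\cS$ satisfies
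$$\nu(\eta_0^2)=\kappa\,\nu(a^2),\qquad\big(1-\tfrac\delta3\big)\nu(\eta_0^3)=\kappa\,\nu(a^3).$$
\end{lemma}

\begin{proof}
Let $\cS_1$ be the set of $\nu\in\cS$ under which $a=1$ almost surely.

\emph{Step 1: a stationary process on a block.} Fix $\nu\in\cS$ and $L\ge2$, and let $\nu_L$ be the law of $(\eta_1,\dots,\eta_L)$. Define a rate kernel $q$ on $[0,\infty)^L$ as follows. Transfers out of the sites $1,\dots,L$ occur as in $\cL$. Transfers from $0$ to $1$ and from $L+1$ to $L$ occur at the rates of $\cL$, averaged under $\nu$ given $(\eta_1,\dots,\eta_L)$. Add null jumps at rate one. The measure $\nu_L(d\eta)q(\eta,d\eta')$ is finite, and its two marginals coincide by the definition of $\cS$. In particular, $\nu(\cL F)=0$ for all measurable local $F$ of at most quadratic growth.

The common marginal is invariant for the embedded jump chain. Started from it, the holding times form a stationary positive sequence, so there is no explosion. By the standard correspondence between invariant measures of a jump process and of its embedded chain \citep[Chapter~12]{Kallenberg}, the process with kernel $q$ started from $\nu_L$ is stationary.

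\emph{Step 2: all elements of $\cS_1$ have the same second moment.} Let $\nu,\tilde\nu\in\cS_1$, and couple the corresponding stationary processes $\eta,\tilde\eta$. For each $j\in\{1,\dots,L\}$ and each direction, use one Poisson process of marks $v>0$ with Lebesgue intensity. At a mark, the two processes transfer the amounts $\delta(\eta_j/2-v)_+$ and $\delta(\tilde\eta_j/2-v)_+$ respectively. Transfers from outside the block are independent. Put
$$d_j=\eta_j-\tilde\eta_j,\qquad p_j=\eta_j^2-\tilde\eta_j^2,\qquad
\sigma_j=\delta^2\int_0^\infty\big[(\eta_j/2-v)_+-(\tilde\eta_j/2-v)_+\big]^2dv .$$
The absolute value of the last bracket is at most $|d_j|/2$ and has integral $|p_j|/8$. Hence $\sigma_j\le\delta^2d_jp_j/16$.

Let $h_i=d_1+\dots+d_i$ and $\chi_i=\min(i,L-i)/L$ for $0\le i\le L$. Let $\bar h=\sum_i\chi_ih_i/\sum_i\chi_i$ and $V=\sum_i\chi_i(h_i-\bar h)^2$. Transfers through the ends of the block leave $V$ unchanged. Transfers between $i$ and $i+1$ change only $h_i$, with drift $\delta(p_{i+1}-p_i)/8$ and quadratic variation rate $\sigma_i+\sigma_{i+1}$. The drift of $V$ is therefore
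$$\frac\delta4\sum_{i=1}^{L-1}\chi_i(h_i-\bar h)(p_{i+1}-p_i)+\sum_{i=1}^{L-1}\chi_i\Big(1-\frac{\chi_i}{\sum_k\chi_k}\Big)(\sigma_i+\sigma_{i+1}).$$
By summation by parts, the first sum is $-\sum_j\chi_jd_jp_j-\sum_j(\chi_j-\chi_{j-1})(h_{j-1}-\bar h)p_j$. The ergodic theorem, applied to each marginal, gives $\max_i\|h_i\|_{L^3}=o(L)$, uniformly in time. By H\"older's inequality, the expected drift equals
\begin{equation}\label{e:couple}
\sum_j\chi_j\,\E\Big[2\sigma_j-\frac\delta4d_jp_j\Big]+o(L),
\end{equation}
uniformly in time. This is at most $-\frac\delta8\sum_j\chi_j\E[d_jp_j]+o(L)$. Since $p_j^2=d_jp_j(\eta_j+\tilde\eta_j)$, the Cauchy--Schwarz inequality gives $2\E[d_jp_j]\ge(\nu(\eta_0^2)-\tilde\nu(\eta_0^2))^2$. If the two second moments differed, $\E V$ would, for large $L$, decrease at a rate bounded away from zero forever. (Dynkin's formula applies because the marginals have bounded third moments.) This is impossible, as $V\ge0$. Call the common second moment $\kappa$.

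\emph{Step 3: the third moment.} Repeat this computation with the single stationary process $\eta$ and $d_j=\eta_j-1$. Now $p_j=\eta_j^2$ and $\sigma_j=\delta^2\eta_j^3/24$, and the expected drift (\ref{e:couple}) is zero. Letting $L\to\infty$ gives
$$\frac{\delta^2}{12}\nu(\eta_0^3)=\frac\delta4\big(\nu(\eta_0^3)-\kappa\big),\qquad\text{that is,}\qquad\big(1-\tfrac\delta3\big)\nu(\eta_0^3)=\kappa .$$
The bounds on $\kappa$ follow from $\nu(\eta_0)=1$ and $\nu(\eta_0^2)^2\le\nu(\eta_0)\nu(\eta_0^3)$.

\emph{Step 4: scaling.} Let $\nu\in\cS$, let $F$ be bounded, Lipschitz and local, and let $\theta\ge0$ be Lipschitz with compact support in $(0,\infty)$. Let $a_L$ be the average of $\eta_k,\dots,\eta_{k+L-1}$, where $k$ is fixed and $k-1$ lies to the right of the coordinates of $F$. Apply $\nu(\cL\,\cdot)=0$ to $\theta(a_L)F(\eta/a_L)$. Only the transfers through the two ends of the window change $a_L$, and they contribute $O(1/L)$ because third moments are finite. By homogeneity, the other transfers contribute $\nu\big(a_L\theta(a_L)(\cL F)(\eta/a_L)\big)$. Thus $\nu\big(a\theta(a)(\cL F)(\eta/a)\big)=0$.

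If $\nu(a\theta(a))>0$, the law of $\eta/a$ under the normalized measure $a\theta(a)\nu$ therefore belongs to $\cS_1$. As $\theta$ is arbitrary, Steps 2--3 give $\nu(\eta_0^2|a)=\kappa a^2$ and $(1-\delta/3)\nu(\eta_0^3|a)=\kappa a^3$ on $\{a>0\}$. On $\{a=0\}$, $\eta_0=0$ almost surely.
\end{proof}

The proof of Theorem~\ref{t:main} produces an element of $\cS$ with $\nu(a)=1$. Hence $\cS_1$ is not empty, and $\kappa(\delta)$ is uniquely defined. We set $\kappa(0)=1$. The last lemma concerns the limiting flow.

\begin{lemma}\label{l:flow}
(i) Every $M\in\cM$ is a limit of test profiles $\phi_k$ with $\limsup_k\cE(\phi_k)\le\cE(M)$.

(ii) For all $\phi\in\cM$ and $0\le s<s'$,
$$\tfrac12\|M_{s'}-\phi\|^2-\tfrac12\|M_s-\phi\|^2\le\int_s^{s'}\big(\cE(\phi)-\cE(M_r)\big)dr .$$

(iii) As $s\to\infty$, $M_s$ converges, uniformly in $M_0$, to the distribution function $M_\infty$ of $\lambda^{(\delta)}$.

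(iv) For almost every $s$, (\ref{e:pde}) holds and, for every test profile $\phi$,
$$\frac d{ds}\,\frac12\|M_s-\phi\|^2=\frac\kappa8\int_0^1\rho\Big(\frac1{\lambda_s}-\frac{\phi'}{\lambda_s^2}\Big)dx .$$
\end{lemma}

\begin{proof}
(i) Let $P_\tau$ be the Neumann heat semigroup on $[0,1]$ and let $\phi'=P_\tau(dM)$. By Jensen's inequality, $1/\phi'\le P_\tau(1/M')$. Thus $\int\rho/\phi'\le\int(P_\tau\rho)/M'$, and $P_\tau\rho\to\rho$ uniformly as $\tau\to0$.

(ii)--(iii) The integral $\int\rho/M'$ is the supremum of $2\int\sqrt{\rho\theta}\,dx-\int\theta\,dM$ over continuous $\theta\ge0$. So $\cE$ is convex and lower semicontinuous, and by (i) its domain has closure $\cM$. We use the following result of \citet[Chapter~III]{Brezis} on such functionals. There is a unique continuous curve starting at $M_0$, locally Lipschitz on $(0,\infty)$, such that $-\partial_sM_s$ is a subgradient of $\cE$ at $M_s$ for almost every $s$. Along it, $\cE$ is nonincreasing.

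Integrating the subgradient inequality gives (ii). By the Cauchy--Schwarz inequality, $M_\infty$ is the unique minimizer of $\cE$, and (ii) gives $\cE(M_s)-\cE(M_\infty)\le C/s$. Compactness of $\cM$ and lower semicontinuity yield (iii).

(iv) Put $p(x)=\int_x^1(\partial_sM_s)w$. The subgradient inequality says that $M_s$ minimizes $\cE(M)+\int p\,dM$ over $\cM$. Vary $dM_s$ into $(1+\eps\theta)dM_s$, with $\theta$ bounded and $\int\theta\,dM_s=0$. This shows that, for some constant $\ell$,
$$(p-\ell)\,dM_s=\frac{\kappa\rho}{8\lambda_s}\,dx .$$
Hence $p-\ell=\kappa\rho/(8\lambda_s^2)$ almost everywhere, and differentiating gives (\ref{e:pde}). Finally, the derivative in (iv) equals $\int(p-\ell)\,d(M_s-\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} and of Theorem~\ref{t:law}(i)]
We first work on a bounded time interval $[0,S]$. It suffices to prove the conclusions along a further subsequence of any subsequence, so we extract subsequences freely.

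\emph{Step 1: compactness.} Let $k_N(s,\phi)=\frac12\E\|M_s^N-\phi\|^2$ on $[0,S]\times\cM$. These functions are uniformly Lipschitz in $\phi$. For a test profile, Lemma~\ref{l:drift} and (\ref{e:energy}) give $|k_N(s',\phi)-k_N(s,\phi)|\le C(|s'-s|^{1/3}+1/N)$. Test profiles being dense, we may assume that $k_N$ converges uniformly to a continuous function $k$. By the variance decomposition,
\begin{equation}\label{e:k}
k(s,\phi)=v(s)+\tfrac12\|\bar M_s-\phi\|^2,\qquad v(s)\ge0,
\end{equation}
where $\bar M_s$ is any cluster point of $\E M_s^N$. This point is the unique minimizer of $k(s,\cdot)$, so $\E M_s^N\to\bar M_s$.

\emph{Step 2: local laws.} Let $\tau_iG=(G_{i+j})_{j\in\Z}$, with entries whose index lies outside $\{1,\dots,N-1\}$ set to zero. Define a measure $Q_N$ on triples $(r,x,\eta)$ by
$$\int J\,dQ_N=\E\int_0^S\frac1N\sum_{i=1}^{N-1}J(r,x_i,\tau_iG)\,dr .$$
By (\ref{e:energy}), $\int\eta_j^3dQ_N\le C$ for every $j$. We may assume that $Q_N\to Q$ weakly, and then continuous local functions of at most quadratic growth also pass to the limit. Since $x_{i+1}-x_i=G_i/N$, $Q$ is invariant under shifts of $\eta$ at fixed $(r,x)$. For continuous $\chi=\chi(r,x)$,
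\begin{equation}\label{e:marg}
\int\chi\,dQ=\iint\chi\,d\bar M_r\,dr,\qquad\int\chi\,\eta_0\,dQ=\iint\chi\,dx\,dr .
\end{equation}
The second identity is a limit of Riemann sums, whose mesh satisfies $g^*\le\Gamma^{1/3}$. We claim that there is a function $a\ge0$ with
\begin{equation}\label{e:close}
\int\chi\eta_0\,dQ=\int\chi a\,dQ,\quad\int\chi\eta_0^2\,dQ=\kappa\int\chi a^2dQ,\quad\big(1-\tfrac\delta3\big)\int\chi\eta_0^3\,dQ=\kappa\int\chi a^3dQ .
\end{equation}
For $\delta=0$, simply take $a=\eta_0$.

Let $\delta>0$. For smooth $\chi$ and bounded Lipschitz local $F$, consider the bounded process $\Psi=N^{-1}\sum_{i=1}^{N-1}\chi(r,x_i)F(\tau_iG)$, with $r=T_t/N^3$ after step $t$. An observation in the interior spacing $j$, at distance $v/N$ from its nearest quantizer, transfers $\delta_tv$ from $G_j$ to a neighbor. Therefore
$$\E_t\Delta\Psi=\frac1{N^2}\sum_{i=1}^{N-1}\chi(r,x_i)f(x_i)(\cL F)(\tau_iG)+O\Big(\frac{g^*}N+|\delta_t-\delta|\sum_jg_j^2\Big).$$
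The term $g^*/N$ accounts for the variations of $f$ and $\chi$, and for the boundedly many indices near the ends. Sum over the $(1+o(1))SN^3/\delta$ steps, take expectations and divide by $N^2$. Since $g^*\le\Gamma^{1/3}$ and $\sum_jg_j^2\le\Gamma^{1/2}$, the errors vanish by (\ref{e:energy}) and Assumption (B). So $\int\chi f\,\cL F\,dQ=0$, and by density the same holds with any continuous function in place of $\chi f$. For $\chi>0$, the normalized $\eta$-marginal of $\chi Q$ thus lies in $\cS$. Lemma~\ref{l:local} and linearity give (\ref{e:close}).

Disintegrate $Q=dr\otimes Q_r$, and let $\bar a(r,x)$ be the conditional mean of $a$ given $(r,x)$. By (\ref{e:marg})--(\ref{e:close}), $\bar a\,d\bar M_r=dx$ for almost every $r$. In particular, $\bar a=1/\bar M_r'$ Lebesgue-almost everywhere. Jensen's inequality gives
\begin{equation}\label{e:jensen}
e(r):=\frac\kappa8\int\rho a^2dQ_r\ \ge\ \frac\kappa8\int\rho\,\bar a^2d\bar M_r=\cE(\bar M_r),
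\end{equation}
with equality only if $a=\bar a$ $Q_r$-almost surely. The function $e$ is integrable.

\emph{Step 3: the evolution inequality.} We may assume that the measures on $(r,x)$ defined by $\chi\mapsto\E\int_0^SN^{-1}\sum_{i=0}^N\chi(r,x_i)G_i^3\,dr$ converge weakly. By Fatou's lemma, the limit is the marginal of $\eta_0^3Q$ plus a nonnegative measure $\Pi$. The measure $\Pi$ includes any limiting contribution of $G_0$ and $G_N$, and by (\ref{e:energy}) it charges no fixed time.

Sum Lemma~\ref{l:drift} over the steps between times $s$ and $s'$. The terms $R_t$ vanish in the limit, by (\ref{e:energy}), Lemma~\ref{l:gaps} and Assumption (B). Using (\ref{e:close}) and $\min\phi'>0$, we obtain, for every test profile,
\begin{equation}\label{e:fine}
k(s',\phi)-k(s,\phi)\le\frac\kappa8\int_s^{s'}\!\!\int\rho\,(a^2-\phi'a^3)\,dQ_r\,dr-c\,\Pi([s,s']\times[0,1]).
\end{equation}
Now $a^2-\phi'a^3\le a/\phi'-a^2$, and $\frac\kappa8\int(\rho a/\phi')\,dQ_r=\cE(\phi)$. Hence
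\begin{equation}\label{e:evi}
k(s',\phi)-k(s,\phi)\le\int_s^{s'}\big(\cE(\phi)-e(r)\big)dr .
\end{equation}
By Lemma~\ref{l:flow}(i), this extends to all $\phi\in\cM$.

\emph{Step 4: identification of the limit.} Let $J(s,r)=k(s,M_r)$, a continuous function. By (\ref{e:jensen}) and (\ref{e:evi}), $\partial_sJ\le\cE(M_r)-\cE(\bar M_s)$ in the sense of distributions. By (\ref{e:k}) and Lemma~\ref{l:flow}(ii), $\partial_rJ\le\cE(\bar M_s)-\cE(M_r)$. Both energies are integrable in time. Thus $(\partial_s+\partial_r)J\le0$, and $s\mapsto J(s,s)$ is nonincreasing. As $J\ge0$ and $J(0,0)=0$, we get $v=0$ and $\bar M_s=M_s$. This proves (i) on $[0,S]$.

\emph{Step 5: the quantization error.} Take $\phi=M_s$ in (\ref{e:evi}). The left side is nonnegative, so $e(s)\le\cE(M_s)$ at every Lebesgue point of $e$. Equality therefore holds in (\ref{e:jensen}), and $a=\bar a$ $Q$-almost surely. By Lemma~\ref{l:flow}(iv), the first term on the right of (\ref{e:fine}) now equals the left side. Consequently $\Pi=0$. Finally,
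$$D_\psi(x)=\frac1{12}\sum_{i=1}^{N-1}(\psi f)(x_i)\,g_i^3+O\big(\Gamma\omega(g^*)+g_0^3+g_N^3\big).$$
By Lemma~\ref{l:gaps} and $\Pi=0$, the left side of (ii) converges to $\frac1{12}\int_s^{s'}\!\int\psi f\eta_0^3\,dQ_r\,dr$. This is the announced limit, by (\ref{e:close}) and $\bar a^3dM_r=\lambda_r^{-2}dx$.

\emph{Step 6: large times.} Let $\eps(S)=\sup_{M_0}\|M_S-M_\infty\|^2$, which tends to zero by Lemma~\ref{l:flow}(iii). By Step 4 and compactness of $\cM$, for any $S_N\to S$,
$$\limsup_N\ \sup_{X^0}\ \E\|M^N_{S_N}-M_\infty\|^2\le\eps(S),$$
the supremum being over deterministic initial grids. Let $s_N\to\infty$ and restart the algorithm at iteration $n(s_N-S)$. The remaining steps still satisfy Assumption (B). By the Markov property, $\limsup_N\E\|M^N_{s_N}-M_\infty\|^2\le\eps(S)$ for every $S$, whatever the initial grids. This proves Theorem~\ref{t:law}(i). Since also $M_{s_N}\to M_\infty$, it completes the proof of Theorem~\ref{t:main}(i).
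\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}(ii)--(iii)]
(ii) For any $s_N\to\infty$, we have $M^N_{s_N}\to M_\infty$ in probability, and $M_\infty$ is a stationary point of the flow. By Theorem~\ref{t:main}(ii), $\int_{s_N}^{s_N+1}N^2\E D\,dr$ converges to the stated constant. By (\ref{e:energy}), the integrals over all unit intervals are uniformly bounded. Average them over $[0,\delta n/N^3]$.

(iii) We may assume $n\le N^3$. Let $z$ be the $L$-interpolant of $X^0$, with $L=\lceil n^{1/3}\rceil$. By (\ref{e:V}) and (\ref{e:interp}), $V_z(X^0)$ and $\E V_z(X^n)$ are at most $CL$. It remains to note that $V_z(x)\ge c|x-z|^2$.
\end{proof}

\section{Proofs of Section~\ref{s:stat}}

\begin{proof}[Proof of Theorem~\ref{t:frozen}]
Let $b_i(x)$ be the integral of $(x_i-\xi)f(\xi)$ over the Voronoi cell of $x_i$. Keeping the old cells shows that $D(x+v)\le D(x)+2b(x)\cdot v+|v|^2$. The increment $v=X^t-X^{t-1}$ satisfies $\E_tv=-\delta_tb(x)$ and $\E_t|v|^2=\delta_t^2D(x)$. Hence
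\begin{equation}\label{e:super}
\E_tD(X^t)\le(1+\delta_t^2)D(X^{t-1})-2\delta_t|b(X^{t-1})|^2 .
\end{equation}
A ball of radius $r$ centered in the support has probability at least $cr^d$, for $r$ up to the diameter of the support. So $\E D(X^0)\le CN^{-2/d}$. By (\ref{e:super}), both $\sup_t\E D(X^t)$ and $\sum_t\delta_t\E|b(X^{t-1})|^2$ are then at most $CN^{-2/d}$. Split $X^t-X^0$ into its drift and a martingale. The inequalities of Cauchy--Schwarz and Doob give
\begin{equation}\label{e:disp}
\E\max_{t\le n}\sum_i|X_i^t-X_i^0|^2\le C(1+T_n)N^{-2/d}.
\end{equation}
The right side is $o(N)$, so $X^n$ has the same point density $f$ as $X^0$. If the last assertion failed, we could select, along a subsequence, realizations of $X^n$ that are asymptotically optimal and have point density $f$. For nonuniform $X$, this contradicts Theorem~\ref{t:zador}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
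By Theorems~\ref{t:frozen} and~\ref{t:law}(i), $X^n$ has point density $\lambda$. As $\lambda>0$, we have $g^*\to0$ in probability. Put $\ell_i=1/\lambda(x_i)$ and $D_*=\frac1{12}\int f/\lambda^2$.

\emph{Lower bound.} We have $G^3=3G\ell^2-2\ell^3+(G-\ell)^2(G+2\ell)$. Both $N^{-1}\sum_if(x_i)G_i\ell_i^2$ and $N^{-1}\sum_if(x_i)\ell_i^3$ tend to $12D_*$. Therefore
\begin{equation}\label{e:lower}
(1+o_P(1))\,N^2D(X^n)\ge D_*+\frac cN\sum_{i=0}^N|G_i-\ell_i|^3+o_P(1).
\end{equation}

\emph{Upper bound when $T_n/N^3\to\infty$.} By Theorems~\ref{t:law}(i) and~\ref{t:main}(ii), the average of $N^2\E D$ over the last unit of rescaled time tends to $D_*$. The sum of the $\delta_t^2$ over that period tends to zero. So (\ref{e:super}) gives $\limsup N^2\E D(X^n)\le D_*$.

\emph{Upper bound in the other case.} Choose $m\le n$ with $T_m/N\to\infty$ and $T_m/N^2\to0$. Fix $L$, and let $z$ be the $L$-interpolant of $X^0$. The representation of uniform spacings by exponential variables gives
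$$\E|X^0-z|^2\le CL^2/N,\qquad N^2\E D(z)\to(1+1/L)(1+2/L)D_*=:D_L .$$
Let $\Omega_t$ be the event that all spacings of $z$, and all $|X_i^{t'}-z_i|$ with $t'\le t$, are at most $\eps_N$. By (\ref{e:disp}), we can choose $\eps_N\to0$ with $P[\Omega_m]\to1$.

On $\Omega_{t-1}$, apply (\ref{e:step}) with $A_i(y)=2(y-z_i)$, and write $\gamma_i=z_{i+1}-z_i$. Up to $O(\delta_t(\eps_N+\delta_t)g_i^3)$, an interior spacing contributes
$$-\frac{\delta_t}4f(x_i)\,g_i^2(g_i-\gamma_i)\le-\frac{\delta_t}{12}f(x_i)(g_i^3-\gamma_i^3).$$
For the two end spacings the coefficient $1/12$ becomes $1/3$, as it does in $D$. Thus, on $\Omega_{t-1}$,
$$\E_t\Delta|X-z|^2\le\delta_t\big\{D(z)-D(x)+C(\eps_N+\delta_t)(D(x)+D(z))\big\}.$$
Summing up to the first failure of $\Omega_t$, we find
$$\frac{N^2}{T_m}\sum_{t\le m}\delta_t\,\E\big[D(X^{t-1})\I_{\Omega_{t-1}}\big]\le D_L+o(1).$$
Any fixed number of initial steps has vanishing weight in this average. So there are $t_N\le m$, tending to infinity, with $N^2\E[D(X^{t_N})\I_{\Omega_{t_N}}]\le D_L+o(1)$. By (\ref{e:super}), $N^2\E[D(X^n)\I_{\Omega_m}]\le D_L+o(1)$. Finally, $D_L\to D_*$ as $L\to\infty$.

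In both cases, comparison with (\ref{e:lower}) shows that $N^2D(X^n)\to D_*$ and $N^{-1}\sum_i|G_i-\ell_i|^3\to0$ in probability.

\emph{Conditional quantiles.} Let $F(\cdot|x)$ be the conditional distribution function of $Y$. On a cell $C_i$, the value $\widetilde q$ of $\widetilde q_\alpha^{N,n}$ solves $\int_{C_i}(F(\widetilde q|x)-\alpha)f(x)\,dx=0$. It therefore lies between the extremes of $q_\alpha$ on $C_i$. By the mean value theorem, $\widetilde q$ is an average of $q_\alpha$ over $C_i$ with weights $1+o(1)$, uniformly as $g^*\to0$. Since $q_\alpha$ is $C^1$,
$$\int_{C_i}(\widetilde q-q_\alpha)^2f=\Big(\frac1{12}f(x_i)\,q_\alpha'(x_i)^2+o(1)\Big)|C_i|^3 .$$
For interior cells $N|C_i|=(G_{i-1}+G_i)/2$, and the two end cells are negligible because $N^{-1}\sum_i|G_i-\ell_i|^3\to0$. The same convergence allows us to replace $N|C_i|$ by $\ell_i$ in the sum over $i$, which gives the result.
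\end{proof}

\end{document}
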